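\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ab}{\overline{\mathcal{A}}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Dt}{\Delta t}
\newcommand{\ut}{\underline{t}}
\newcommand{\us}{\underline{s}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Particle Convergence for Partially Observed Control with Bounded Lipschitz Coefficients}
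\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lauri\`ere, Tan and Yang showed that the value of a partially observed control problem is the limit of the values of fully observed, time-discretized problems for $N$ weighted particles. Their proof rests on a limit theory for mean-field control, built on relaxed controls and weak convergence. We give a short, self-contained proof. Iterated It\^o integrals obey a law of large numbers that is uniform over the controls of the particle system. They span an algebra, so the Weierstrass theorem and Picard iteration carry this law over to the particles. We assume a compact action space, bounded continuous coefficients that are Lipschitz in the state, continuous costs with polynomial growth of order $q\ge1$, and an initial law with a moment of order $p>q$. The remaining hypotheses of the original theorem are not needed. In particular, the control may act on the observation drift and on the common-noise volatility.
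\end{abstract}

{\bf Key words.} Partial observation; Particle approximation; Iterated integrals; Law of large numbers

{\bf MSC codes.} 93E20, 65C35, 60H10

\section{Introduction}

A controller who sees a diffusion only through a noisy signal has to base decisions on the conditional law of the state, see \cite{Ben}. This law is an infinite-dimensional object, and for computation it is natural to replace it by $N$ simulated particles with likelihood weights. Lauri\`ere, Tan and Yang \cite{LTY} discretize these particles in time and steer all of them by a single control, which may depend on the whole particle system. The result is a finite-dimensional problem with full observation. Their main theorem \cite[Theorem 2.7]{LTY} states that its value $V_0^{N,\Dt}$ tends to the partially observed value $V_0$ as $N\to\infty$ and $\Dt\to0$.

The difficulty is the lower bound. The control of the particle system sees the private noise of every particle, so the particles are not independent given the observation. One has to show that this extra information is worthless in the limit, however fine the time grid is. In \cite{LTY} this is done by appeal to the proof of a limit theorem of Bouchard and Tan \cite[Theorem 3.2]{BT}. That proof introduces weak and relaxed formulations on a canonical space, shows that nearly optimal particle systems are tight, identifies their limits as relaxed controls, and approximates relaxed controls by strong ones.

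The purpose of this paper is to replace these steps by a direct argument. We add a particle, labeled $0$, which obeys the same control but whose noise the control does not see. We then compare the average over the $N$ particles with the conditional mean of particle $0$. Integration against time or against the observation commutes with both operations. Integration against the private noise makes the average of order $N^{-1/2}$ and the conditional mean zero, whatever the control is. Hence the two agree asymptotically for every iterated integral. Since iterated integrals span an algebra, polynomial approximation does the rest.

The paper contributes the following.
\begin{itemize}
\item {\bf An elementary proof.} The limit theory is replaced by Lemmas \ref{lem:algebra} and \ref{lem:compose} and Proposition \ref{prop:lln}. Beyond basic It\^o calculus and the wellposedness of Lipschitz SDEs, we use only the Burkholder--Davis--Gundy inequality, Gronwall's lemma and the Weierstrass approximation theorem. No result of \cite{LTY} or \cite{BT} is used.

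\item {\bf Fewer hypotheses.} Theorem \ref{thm:main} gives $V_0^{N,\Dt}\to V_0$ under the standing assumption of \cite{LTY} alone: compact actions, bounded continuous coefficients that are Lipschitz in the state, continuous costs with growth of order $q\ge 1$, and an initial moment of order $p>q$. The theorem of \cite{LTY} also requires $q=2$, uniformly continuous costs, and an uncontrolled observation drift and common-noise volatility.
\end{itemize}

\paragraph{Related works.}
Three lines of work are relevant. The first concerns limits of controlled particle systems. The compactness method of \cite{BT} adapts those of Lacker \cite{Lac} and of Djete, Possama\"i and Tan \cite{DPT}. To our knowledge, it is the only method by which the theorem of \cite{LTY} has been proved so far. The work closest to ours in strategy is that of Bayraktar, Ekren, He and Zhang \cite{BEHZ}. They couple the particles with an unnormalized filter driven by the same control, and then freeze the private noises to recover a control based on the observation. Our particle $0$ represents that filter, and we freeze the noises in the same way. They estimate the coupling error in a negative Sobolev norm and obtain sharp rates, even with mean-field interaction. Their setting is continuous time on the torus, with smooth data and constant volatilities. Here the volatilities may be controlled, degenerate and merely Lipschitz in the state, and the new step is the way the coupling error is shown to vanish.

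The second line concerns iterated integrals. The product rule for iterated It\^o integrals is classical \cite{Gai}. So is the idea of combining an algebra of iterated integrals with the Stone--Weierstrass theorem, see Fliess \cite{Fli} and also \cite{LO}. Density theorems in $L^p$ for signatures are proved in \cite{CP,CFLLOT}. Lemma \ref{lem:compose} is a statement of this kind that is uniform in the control. Its detour through trigonometric functions comes from the usual proof that polynomials are dense under an exponential moment condition.

The third line supplies standard tools. For weighted particle representations of filters see \cite{KX}, and for the exchange of conditional expectations and stochastic integrals see \cite{BC}. Approximation by piecewise constant controls is treated in \cite{Kry}, and a time-discretization estimate that is uniform over partially observed policies appears in \cite{DPY}. We prove the versions that we need.

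\paragraph{Organization of the paper.}
Section \ref{sec:form} defines the control problems and records a moment bound. Section \ref{sec:conv} proves the uniform law of large numbers, then treats the time discretization and the main theorem. Section \ref{sec:ccl} discusses the limits of the method.

\section{Problem formulation and particle systems}\label{sec:form}

\subsection{The control problem under partial observation}

Fix $T>0$, a nonempty set $A\subset\R^d$ and a probability measure $\mu_0$ on $\R^d$. Under the physical probability $\bP$, the hidden state $X$ and the observation $U$ take values in $\R^d$ and satisfy
\begin{equation}\label{eq:phys}
\begin{aligned}
\dd X_t&=b(t,X_t,\alpha_t)\,\dd t+\sigma(t,X_t,\alpha_t)\,\dd W_t+\sigma_0(t,X_t,\alpha_t)\,\dd B_t, & X_0&\sim\mu_0,\\
\dd U_t&=h(t,X_t,\alpha_t)\,\dd t+\dd B_t, & U_0&=0,
\end{aligned}
\end{equation}
where $(W,B)$ is a $2d$-dimensional Brownian motion independent of $X_0$. The controller minimizes $\bE^{\bP}[\int_0^Tf(t,X_t,\alpha_t)\,\dd t+g(X_T)]$ over $A$-valued processes $\alpha$ that are predictable for the filtration of $U$. The following is Assumption 1 of \cite{LTY}. It is in force throughout.

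\begin{assumption}\label{ass}
The set $A$ is compact. The functions $b,\sigma,\sigma_0,h$ are bounded and continuous on $[0,T]\times\R^d\times A$, and Lipschitz in $x$ uniformly in $(t,a)$. The functions $f$ and $g$ are continuous. For some $p>q\ge1$ and $C>0$,
\[
\int_{\R^d}|x|^p\mu_0(\dd x)<\infty
\qquad\text{and}\qquad
|f(t,x,a)|+|g(x)|\le C(1+|x|^q)\quad\text{for all }(t,x,a).
\]
\end{assumption}

\paragraph{The reference probability.}
Let $L_t=\exp(\int_0^th\cdot\dd U_s-\frac12\int_0^t|h|^2\,\dd s)$, with $h$ evaluated at $(s,X_s,\alpha_s)$. By Girsanov's theorem, $(U,W)$ is a Brownian motion under $\dd\Q=L_T^{-1}\dd\bP$. For $z=(x,y)\in\R^d\times\R$, set
\[
c(t,z,a):=\begin{pmatrix} b-\sigma_0h&\sigma_0&\sigma\\ -\frac12|h|^2&h^\top&0\end{pmatrix}(t,x,a),
\qquad F(t,z,a):=e^yf(t,x,a),\qquad G(z):=e^yg(x).
\]
Then $Z=(X,\log L)$ solves $\dd Z_t=c(t,Z_t,\alpha_t)\,\dd(t,U_t,W_t)$, and the cost is $\bE^{\Q}[\int_0^TF(t,Z_t,\alpha_t)\,\dd t+G(Z_T)]$. The matrix $c$ is bounded, continuous and uniformly Lipschitz in $z$. As in \cite[(2.6)]{LTY}, we work with this form of the problem; see also Remark \ref{rem:phys}.

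\subsection{The controlled particle systems}

We put all the problems on one space. Let $(\Omega,\Fc,\Q)$ be the canonical product space for mutually independent $U$, $(W^k)_{k\ge0}$ and $(\xi_k)_{k\ge0}$, where $U$ and the $W^k$ are $d$-dimensional Brownian motions and $\xi_k\sim\mu_0$. Write $\bE$ for expectation under $\Q$. Let $\F=(\Fc_t)$ be the augmented filtration generated by all of these, the $\xi_k$ being known at time $0$. For $N\in\{0,1,\dots,\infty\}$, let $\F^N=(\Fc^N_t)$ be the augmented filtration generated by $U$ and the pairs $(\xi_k,W^k)$ with $1\le k\le N$. Let $\Ac_N$ be the set of $A$-valued $\F^N$-predictable processes. Thus a control in $\Ac_0$ sees only $U$, and \emph{no control sees $(\xi_0,W^0)$}.

\paragraph{The continuous-time problems.}
Let $S^k_t:=(t,U_t,W^k_t)$, with coordinates $S^{k,0},\dots,S^{k,2d}$. For $j\le d$, the coordinate $S^{k,j}$ does not depend on $k$. For $k\ge0$ and $\alpha\in\Ac_\infty$, define $Z^{k,\alpha}$ as the unique strong solution of
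\[
Z^{k,\alpha}_t=(\xi_k,0)+\int_0^tc(s,Z^{k,\alpha}_s,\alpha_s)\,\dd S^k_s,
\quad\text{and set}\quad
J_k(\alpha):=\bE\Big[\int_0^TF(t,Z^{k,\alpha}_t,\alpha_t)\,\dd t+G(Z^{k,\alpha}_T)\Big].
\]
The partially observed value and, for $1\le N<\infty$, the $N$-particle value are
\begin{equation}\label{eq:values}
V_0:=\inf_{\alpha\in\Ac_0}J_0(\alpha),
\qquad
V_0^N:=\inf_{\alpha\in\Ac_N}\frac1N\sum_{k=1}^NJ_k(\alpha).
\end{equation}

\paragraph{The discrete-time problems.}
Let $\Dt=T/N_T$ for an integer $N_T\ge1$, let $t_i=i\Dt$, and put $\ut:=t_i$ for $t\in(t_i,t_{i+1}]$. Let $\Ab_{N,\Dt}\subset\Ac_N$ consist of the controls that are equal on each $(t_i,t_{i+1}]$ to an $\Fc^N_{t_i}$-measurable variable. For $\alpha\in\Ab_{\infty,\Dt}$, define
\[
\bar Z^{k,\alpha}_t=(\xi_k,0)+\int_0^tc(\us,\bar Z^{k,\alpha}_{\us},\alpha_s)\,\dd S^k_s,
\qquad
J^{\Dt}_k(\alpha):=\bE\Big[\int_0^TF(\ut,\bar Z^{k,\alpha}_{\ut},\alpha_t)\,\dd t+G(\bar Z^{k,\alpha}_T)\Big],
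\]
and
\begin{equation}\label{eq:dvalues}
V_0^{\Dt}:=\inf_{\alpha\in\Ab_{0,\Dt}}J^{\Dt}_0(\alpha),
\qquad
V_0^{N,\Dt}:=\inf_{\alpha\in\Ab_{N,\Dt}}\frac1N\sum_{k=1}^NJ^{\Dt}_k(\alpha).
\end{equation}
On the grid, $\bar Z^{k,\alpha}$ is the Euler scheme for the position and the logarithm of the weight. So $V_0^{N,\Dt}$ is exactly the value defined in \cite[(2.14)--(2.17)]{LTY}.

\paragraph{A moment bound.}
Fix $\rho\in(1,p/q)$. Given $k\ge 0$ and a bounded $\F$-predictable process $K$ with values in $\R^{(d+1)\times(2d+1)}$, write
\[
Z[K]_t:=(\xi_k,0)+M_t,\qquad M_t:=\int_0^tK_s\,\dd S^k_s .
\]
Both $Z^{k,\alpha}$ and $\bar Z^{k,\alpha}$ have this form, with $|K|\le\sup|c|$.

\begin{lemma}\label{lem:mom}
Let $|K|\le\kappa$ and $\lambda>0$. There is a constant $C$, depending only on $\kappa,\lambda,\rho$ and the data, such that for all $s,t\in[0,T]$ we have $\bE|M_t-M_s|^2\le C|t-s|$ and
\[
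\bE\Big[e^{\lambda|M_t|}+|Z[K]_t|+\sup_{u,a}|F(u,Z[K]_t,a)|^\rho+|G(Z[K]_t)|^\rho\Big]\le C .
\]
\end{lemma}

\begin{proof}
The first bound follows from It\^o's isometry. Each coordinate of $M$ is a bounded process plus a continuous martingale $m$ with bounded bracket. For real $\theta$, the process $\exp(\theta m-\frac12\theta^2\langle m\rangle)$ is a supermartingale. This bounds the exponential moments of $M_t$, and hence $\bE|Z[K]_t|$. Finally, at the point $Z[K]_t$, both $|F|$ and $|G|$ are at most $C(1+|\xi_k|^q)e^{(q+1)|M_t|}$. H\"older's inequality concludes, because $q\rho<p$.
\end{proof}

\section{Convergence of the particle approximation}\label{sec:conv}

\subsection{A law of large numbers that is uniform in the control}

We treat all particles and all controls at once. A \emph{family} is a collection $Y=(Y^{k,\alpha})_{k\ge0,\,\alpha\in\Ac_\infty}$ of real $\F$-predictable processes such that
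\[
\|Y\|_r:=\sup_{k,\alpha,t}\big(\bE|Y^{k,\alpha}_t|^r\big)^{1/r}<\infty\qquad\text{for every }r\in[2,\infty).
\]
Convergence of families means convergence in each $\|\cdot\|_r$. We usually omit the indices $k$ and $\alpha$. Families are added and multiplied index by index, and integrated by
\[
(I_jY)^{k,\alpha}_t:=\int_0^tY^{k,\alpha}_s\,\dd S^{k,j}_s,\qquad 0\le j\le2d .
\]
Let $\bE^0:=\bE[\,\cdot\,|\Fc^\infty_T]$. This operator integrates out the coordinate $(\xi_0,W^0)$, so it preserves predictability by Fubini's theorem. The error to be estimated is the family, constant in $k$,
\[
(D_NY)^{\alpha}_t:=\frac1N\sum_{l=1}^NY^{l,\alpha}_t-\bE^0\big[Y^{0,\alpha}_t\big].
\]
The inequalities of H\"older, Burkholder--Davis--Gundy and Jensen give, respectively,
\begin{equation}\label{eq:cont}
\|YY'\|_r\le\|Y\|_{2r}\|Y'\|_{2r},\qquad
\|I_jY\|_r\le C_r\|Y\|_r,\qquad
\|D_NY\|_r\le2\|Y\|_r .
\end{equation}

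\paragraph{Iterated integrals.}
A \emph{multiplier} is a family $H_t=P(t,\alpha_t)$, where $P$ is a polynomial. It is bounded, $\Fc^\infty_T$-measurable and the same for all $k$. A \emph{monomial of depth $0$} is a family $H\varphi(\xi_k)$, where $H$ is a multiplier and $\varphi$ is a bounded Borel function. A \emph{monomial of depth $n+1$} is a family $H\,I_jY$, where $H$ is a multiplier and $Y$ is a monomial of depth $n$. Let $\Ec$ be the closure of the linear span of all monomials.

\begin{lemma}\label{lem:algebra}
The space $\Ec$ is stable under products and under each $I_j$. For every $Y\in\Ec$, we have $\|D_NY\|_2\to0$ as $N\to\infty$.
\end{lemma}

\begin{proof}
By linearity and \eqref{eq:cont}, it suffices to consider monomials. Stability under $I_j$ then holds by definition.

We show by induction on the sum of the depths that a product of two monomials is a finite sum of monomials. If one factor has depth $0$, the product is a monomial, because $\varphi(\xi_k)$ is $\Fc_0$-measurable and can be moved inside the integrals. Otherwise, set the two outer multipliers aside and use It\^o's product rule:
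\[
(I_iY)(I_jY')=I_i(Y\,I_jY')+I_j(Y'\,I_iY)+\mathbf 1_{\{i=j\ge1\}}\,I_0(YY').
\]
The three products on the right have smaller total depth, which closes the induction.

Next, for any family $Y$,
\begin{equation}\label{eq:swap}
\bE^0\Big[\int_0^tY^{0,\alpha}_s\,\dd S^{0,j}_s\Big]
=\mathbf 1_{\{j\le d\}}\int_0^t\bE^0\big[Y^{0,\alpha}_s\big]\,\dd S^{0,j}_s .
\end{equation}
Indeed, for $u<v$ the increment $S^{0,j}_v-S^{0,j}_u$ is $\Fc^\infty_T$-measurable if $j\le d$, and is centered and independent of $\Fc_u\vee\Fc^\infty_T$ if $j>d$. This proves \eqref{eq:swap} for step integrands, and It\^o's isometry extends it to all.

We now show by induction on the depth that $\|D_NY\|_2=O(N^{-1/2})$ for each monomial $Y$. Multipliers can be ignored, since $D_N(HY)=H\,D_NY$. At depth $0$ the claim holds because the $\varphi(\xi_k)$ are i.i.d.\ and bounded. If $j\le d$, then \eqref{eq:swap} gives $D_NI_jY=I_jD_NY$, so $\|D_NI_jY\|_2\le C_2\|D_NY\|_2$. If $j>d$, then $S^{1,j},\dots,S^{N,j}$ are independent $\F$-Brownian motions, so integrals against them are orthogonal. By \eqref{eq:swap},
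\[
\bE\big|(D_NI_jY)^\alpha_t\big|^2
=\bE\Big|\frac1N\sum_{l=1}^N\int_0^tY^{l,\alpha}_s\,\dd S^{l,j}_s\Big|^2
=\frac1{N^2}\sum_{l=1}^N\bE\int_0^t|Y^{l,\alpha}_s|^2\,\dd s
\le\frac TN\|Y\|_2^2 .\qedhere
\]
\end{proof}

\paragraph{From iterated integrals to the particles.}
The next lemma shows that one step of the Picard iteration stays in $\Ec$.

\begin{lemma}\label{lem:compose}
Let $K$ be a $(d+1)\times(2d+1)$ matrix with entries in $\Ec$, such that $|K|\le\kappa$ for a constant $\kappa$. Let $\Phi:[0,T]\times\R^{d+1}\times A\to\R$ be bounded and continuous. Then the family $\Phi(t,Z[K]_t,\alpha_t)$ belongs to $\Ec$.
\end{lemma}

\begin{proof}
We truncate $Z[K]$ by the entire function $\tau_n(z):=(n\sin(z_i/n))_{1\le i\le d+1}$, where $n\ge1$.

Let $M_i$ be a coordinate of $\int_0^\cdot K\,\dd S^k$. By Lemma \ref{lem:algebra}, every polynomial in $M_i$ is in $\Ec$. We have $|M_i|^l/l!\le2^{-l}e^{2|M_i|}$ for all $l$, and $\|e^{2|M_i|}\|_r<\infty$ by Lemma \ref{lem:mom}. So the Taylor series of $\sin(M_i/n)$ and $\cos(M_i/n)$ converge in each $\|\cdot\|_r$, and both families are in $\Ec$. Bounded Borel functions of $\xi_k$ are in $\Ec$ as well. By the addition formula for the sine, the coordinates of $\tau_n(Z[K])$ are in $\Ec$.

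On the compact set $[0,T]\times[-n,n]^{d+1}\times A$, the function $\Phi$ is a uniform limit of polynomials. Since $\Ec$ is a closed algebra containing the multipliers, $\Phi(t,\tau_n(Z[K]_t),\alpha_t)$ is in $\Ec$.

Finally, $\Q(|Z[K]_t|>R)\le C/R$ for all $R>0$ by Lemma \ref{lem:mom}. Hence
\[
\big\|\Phi(\cdot,\tau_n(Z[K]),\alpha)-\Phi(\cdot,Z[K],\alpha)\big\|_r
\le\sup_{t,\,a,\,|z|\le R}\big|\Phi(t,\tau_n(z),a)-\Phi(t,z,a)\big|+2\Big(\frac CR\Big)^{1/r}\sup|\Phi| .
\]
As $\tau_n(z)\to z$ locally uniformly, we conclude by letting $n\to\infty$ and then $R\to\infty$.
\end{proof}

\begin{proposition}\label{prop:lln}
Under Assumption \ref{ass},
\[
\eps_N:=\sup_{\alpha\in\Ac_\infty}\Big|\frac1N\sum_{k=1}^NJ_k(\alpha)-J_0(\alpha)\Big|\longrightarrow0\qquad\text{as }N\to\infty .
\]
\end{proposition}

\begin{proof}
Let $K_t:=c(t,Z_t,\alpha_t)$, where $Z=(Z^{k,\alpha})$, so that $Z=Z[K]$. Define
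\[
K^{(0)}:=0,\qquad K^{(n+1)}_t:=c\big(t,Z[K^{(n)}]_t,\alpha_t\big).
\]
By Lemma \ref{lem:compose} and induction, every $K^{(n)}$ has entries in $\Ec$. Since $c$ is Lipschitz in $z$,
\[
\bE|K^{(n+1)}_t-K_t|^2\le C\int_0^t\bE|K^{(n)}_s-K_s|^2\,\dd s,
\qquad\text{and so}\qquad
\bE|K^{(n)}_t-K_t|^2\le\frac{(CT)^n}{n!}\sup|c|^2,
\]
with $C$ independent of $k$ and $\alpha$. All these matrices are bounded by $\sup|c|$, so $K^{(n)}\to K$ in each $\|\cdot\|_r$. Thus $K$ has entries in $\Ec$. Lemmas \ref{lem:compose} and \ref{lem:algebra} now give
\begin{equation}\label{eq:lln}
\big\|D_N\Phi(\cdot,Z,\alpha)\big\|_2\longrightarrow0\qquad\text{for every bounded continuous }\Phi .
\end{equation}
Take for $\Phi$ the truncations of $F$ and $G$ at the levels $\pm R$. By Lemma \ref{lem:mom}, this truncation changes each $J_k(\alpha)$ by at most $CR^{1-\rho}$. Taking expectations in \eqref{eq:lln} therefore yields $\limsup_N\eps_N\le2CR^{1-\rho}$, and we let $R\to\infty$.
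\end{proof}

\subsection{Time discretization and the main theorem}

The discretization error involves one particle at a time, and the usual Gronwall argument handles it.

\begin{proposition}\label{prop:euler}
Under Assumption \ref{ass}, as $\Dt\to0$,
\[
\eta_{\Dt}:=\sup_{k\ge0}\ \sup_{\alpha\in\Ab_{\infty,\Dt}}\big|J^{\Dt}_k(\alpha)-J_k(\alpha)\big|\longrightarrow0 .
\]
Moreover $V_0^{\Dt}\to V_0$, and $V_0^{N,\Dt}\to V_0^N$ for each fixed $N$.
\end{proposition}

\begin{proof}
Take any sequences $\Dt_n\to0$, $k_n\ge0$, $\alpha^n\in\Ab_{\infty,\Dt_n}$ and $\beta^n\in\Ac_\infty$. We claim that
\begin{equation}\label{eq:stab}
\bE\int_0^T|\alpha^n_t-\beta^n_t|^2\,\dd t\to0
\qquad\Longrightarrow\qquad
J^{\Dt_n}_{k_n}(\alpha^n)-J_{k_n}(\beta^n)\to0 .
\end{equation}
We use the following consequence of uniform continuity on compact sets. On a finite measure space, if $\chi_n$ is bounded in $L^1$ and $\chi'_n-\chi_n\to0$ in measure, then $\Psi(\chi'_n)-\Psi(\chi_n)\to0$ in measure for every continuous $\Psi$. Here the variables take values in a closed subset of a Euclidean space.

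Write $Z^n:=Z^{k_n,\beta^n}$ and $\bar Z^n:=\bar Z^{k_n,\alpha^n}$, and let $\ut$ refer to the mesh $\Dt_n$. By Lemma \ref{lem:mom}, $\bE|Z^n_t|\le C$ and $\bE|Z^n_t-Z^n_{\ut}|^2\le C\Dt_n$. The fact above, applied on $[0,T]\times\Omega$ to the bounded function $c$, gives
\[
\delta_n:=\bE\int_0^T\big|c(\ut,Z^n_{\ut},\alpha^n_t)-c(t,Z^n_t,\beta^n_t)\big|^2\,\dd t\longrightarrow0 .
\]
Since $c$ is Lipschitz in $z$, the bounded function $e_n(t):=\sup_{s\le t}\bE|\bar Z^n_s-Z^n_s|^2$ satisfies
\[
e_n(t)\le C\delta_n+C\int_0^te_n(s)\,\dd s .
\]
By Gronwall's lemma, $e_n(T)\to0$. The same fact now shows that $F(\ut,\bar Z^n_{\ut},\alpha^n_t)-F(t,Z^n_t,\beta^n_t)$ and $G(\bar Z^n_T)-G(Z^n_T)$ tend to $0$ in measure. Both are bounded in $L^\rho$ by Lemma \ref{lem:mom}, so they tend to $0$ in $L^1$. This proves \eqref{eq:stab}.

The case $\beta^n=\alpha^n$ of \eqref{eq:stab} gives $\eta_{\Dt}\to0$. Clearly $V_0^{\Dt}\ge V_0-\eta_{\Dt}$ and $V_0^{N,\Dt}\ge V_0^N-\eta_{\Dt}$.

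For the upper bounds, fix $N\ge0$ and $\beta\in\Ac_N$, and set $\beta_s:=0$ for $s<0$. Define
\[
m_t:=\frac1{\Dt}\int_{\ut-\Dt}^{\ut}\beta_s\,\dd s,\qquad\alpha_t:=\pi(m_t),
\]
where the Borel map $\pi$ sends a point to its lexicographically first nearest point in $A$. Then $\alpha\in\Ab_{N,\Dt}$ and $|\alpha-\beta|\le2|m-\beta|$. The linear map $\beta\mapsto m$ is a contraction of $L^2([0,T])$, and $m\to\beta$ as $\Dt\to0$ for continuous paths, hence for all paths in $L^2([0,T])$. By dominated convergence, $\bE\int_0^T|\alpha_t-\beta_t|^2\,\dd t\to0$. So \eqref{eq:stab} gives $J_k^{\Dt}(\alpha)\to J_k(\beta)$ for every $k$. As $\beta$ is arbitrary, the case $N=0$ gives $\limsup V_0^{\Dt}\le V_0$, and the case $N\ge1$ gives $\limsup V_0^{N,\Dt}\le V_0^N$.
\end{proof}

The following result contains Theorem 2.7 and Proposition 2.3 of \cite{LTY}.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass},
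\[
V_0^{N,\Dt}\longrightarrow V_0\qquad\text{as }N\to\infty\text{ and }\Dt\to0,
\]
with no relation required between $N$ and $\Dt$. Also $V_0^N\to V_0$ as $N\to\infty$.
\end{theorem}

\begin{proof}
We show that
\begin{equation}\label{eq:sandwich}
V_0^{\Dt}-\eps_N-2\eta_{\Dt}\ \le\ V_0^{N,\Dt}\ \le\ V_0^{\Dt}.
\end{equation}
If $\alpha\in\Ab_{0,\Dt}$, the law of $(\alpha,U,\xi_k,W^k)$ does not depend on $k$, so $J^{\Dt}_k(\alpha)=J^{\Dt}_0(\alpha)$. Since $\Ab_{0,\Dt}\subset\Ab_{N,\Dt}$, the upper bound follows.

Now let $\alpha\in\Ab_{N,\Dt}$ and $\zeta:=(\xi_k,W^k)_{1\le k\le N}$. On $(t_i,t_{i+1}]$ we have $\alpha_t=\phi_i(\zeta,U_{\cdot\wedge t_i})$ a.s., for some $A$-valued Borel map $\phi_i$. Replacing $\zeta$ by a fixed value $w$ gives a control $\alpha^w\in\Ab_{0,\Dt}$. The discrete cost of particle $0$ is computed from $(\alpha,U,\xi_0,W^0)$ by a finite recursion, and $\zeta$ is independent of $(U,\xi_0,W^0)$. By Fubini's theorem,
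\[
J_0^{\Dt}(\alpha)=\int J_0^{\Dt}(\alpha^w)\,\Q(\zeta\in\dd w)\ \ge\ V_0^{\Dt}.
\]
By the definitions of $\eps_N$ and $\eta_{\Dt}$,
\[
\frac1N\sum_{k=1}^NJ_k^{\Dt}(\alpha)\ \ge\ J_0(\alpha)-\eps_N-\eta_{\Dt}\ \ge\ J_0^{\Dt}(\alpha)-\eps_N-2\eta_{\Dt}.
\]
The last two displays give the lower bound in \eqref{eq:sandwich}.

The first assertion follows from \eqref{eq:sandwich} and Propositions \ref{prop:lln} and \ref{prop:euler}. Letting $\Dt\to0$ in \eqref{eq:sandwich} with $N$ fixed gives $V_0-\eps_N\le V_0^N\le V_0$, and hence the second.
\end{proof}

\begin{remark}\label{rem:phys}
The value $V_0$ in \eqref{eq:values} is also the value of the problem \eqref{eq:phys} posed on a fixed physical space. By Girsanov's theorem, the cost of any control that is admissible there equals $J_0(\alpha)$ for some $\alpha\in\Ac_0$. Conversely, any $\alpha\in\Ab_{0,\Dt}$ can be implemented there by solving \eqref{eq:phys} one grid interval at a time. These controls suffice, because $\inf_{\Ab_{0,\Dt}}J_0\le V_0^{\Dt}+\eta_{\Dt}\to V_0$.
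\end{remark}

\section{Conclusion}\label{sec:ccl}

Under Assumption \ref{ass}, the convergence of the fully discretized particle problem follows from a law of large numbers that is uniform in the control. This law comes from the orthogonality of integrals against different private noises, which no adapted control can destroy. Since the argument never passes to a limit of controls, it does not matter which coefficients are controlled.

The method has limits. We obtain no rate of convergence; for rates with smooth data and constant volatilities, see \cite{BEHZ}. The exponential moments in Lemma \ref{lem:compose} come from the boundedness of the coefficients, so coefficients of linear growth would need a further approximation. We also do not treat the mean-field extension of \cite[Section 2.3]{LTY}, in which the coefficients depend on the conditional law of the state.

\end{document}
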